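# Semi-supervised distribution learning without entropy conditions and with the optimal exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Summary

Wen et al. (2025) proved a tail bound and a Gaussian limit for a cross-fitted semi-supervised estimator of a distribution function. Their theorem needs an entropy condition on the fitted conditional distributions, and the learning error enters its bound with an exponent below 1/2. We add a least-squares projection to their estimator and remove the entropy condition. However misspecified the limit of the learner, the limiting sup-norm risk is at most that of the empirical distribution function. With a slowly growing projection radius, the limiting covariance is dominated by those of both estimators. For a monotone learner with error $\rho$, and conditional densities comparable to the marginal density, the scaled risk is within $O(\rho^{3/2}+n^{-1/2}\log^{5/2}n)$ of the efficiency bound, uniformly over distributions. No estimator can improve the order $\rho^{3/2}$.

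*Some key words*: Convex projection; Cross-fitting; Gaussian comparison; Kolmogorov–Smirnov risk; Second-order minimaxity.

## 1. Introduction

Cheap covariates can sharpen an estimate of the distribution function $F$ of a costly response. Suppose that we observe independent copies $(X_i,Y_i)$ $(i\le n)$ of $(X,Y)$, together with $m$ further independent copies of $X$. Put $\gamma_n=m/(n+m)$, $1_y(Y)=1(Y\le y)$ and $F(y\mid x)=\mathrm{pr}(Y\le y\mid X=x)$.

Wen et al. (2025) correct the empirical distribution function $\hat F_{\rm ecdf}$ using cross-fitted estimates $\hat F_1,\ldots,\hat F_K$ of $F(y\mid x)$. Their Theorem 1 assumes that
$$\varrho_n^2=\max_kE_X\sup_y|\hat F_k(y\mid X)-F_0(y\mid X)|^2=o_p(1)$$
for some nonrandom $F_0$, and that the fitted and limiting classes have bracketing entropy $O(\epsilon^{-\eta})$ with $\eta<2$. It gives a Gaussian limit for their estimator $\hat F_{\rm basd}$, and a tail bound over a restricted range in which learning contributes $\varrho_n^{(2-\eta)/4}$. They leave open uniformity over distributions and the efficiency comparison for general $F_0$.

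Functional limits for related estimators were obtained by Belloni et al. (2017) and by Hirata et al. (2026), who need only $L_2$ consistency uniformly in $y$. Both papers impose entropy conditions. Protection against a poor predictor has been studied for finite-dimensional targets through model calibration (Wu & Sitter, 2001), power tuning (Angelopoulos et al., 2026), projection (Xu et al., 2025) and post hoc calibration (van der Laan & van der Laan, 2026). Zhang et al. (2026) use predictive distributions as inputs to the correction. Our estimator follows this line. Its projection step is convex aggregation (Juditsky & Nemirovski, 2000), applied threshold by threshold as in isotonic distributional regression (Henzi et al., 2021).

Two observations give the improvement. First, projection onto a convex set is nonexpansive. If all thresholds share one convex set, the projected fits inherit the regularity in $y$ of the true conditional distribution, however irregular the learner is. Second, the Brownian part of the efficient process absorbs most of the learning error. The usual triangle inequality loses this effect and gives a remainder at least linear in the error, as does the Gaussian comparison of Chatterjee (2005). We prove a sharper comparison that yields the exponent 3/2, together with a matching lower bound for all estimators.

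We use the following notation. For functions $g_y(X)$, let $\mathbb F_\gamma(g)$ be the centred Gaussian process with covariance
$$(1-\gamma)\,\mathrm{cov}\{1_y(Y),1_{y'}(Y)\}+\gamma\,\mathrm{cov}\{1_y(Y)-g_y(X),\,1_{y'}(Y)-g_{y'}(X)\}.\tag{1}$$
The limits for $\hat F_{\rm ecdf}$ and $\hat F_{\rm basd}$ are $\mathbb F_\gamma(0)$ and $\mathbb F_\gamma(F_0)$. The efficient process $\mathbb F_n^*$ has $\gamma=\gamma_n$ and $g_y=F(y\mid\cdot)$.

A *band loss* is a functional
$$\Lambda(z)=\sup_y\max\{0,\ z(y)-b(y),\ a(y)-z(y)\},$$
where $a$ and $-b$ are bounded above and may equal $-\infty$. Examples are $\|z\|_\infty$ and $(\|z\|_\infty-t)_+$. Band losses are convex and 1-Lipschitz, and their class is closed under translations. Their expectations determine all finite-dimensional distributions, by differentiation in the width of the band. Set $\zeta(Z,Z')=\sup_\Lambda|E\Lambda(Z)-E\Lambda(Z')|$. All suprema are assumed measurable.

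## 2. Projected semi-supervised distribution

### 2.1. *Cross-fitted projected estimators*

Split both samples into $K\ge2$ equal folds, and split each fold into two equal blocks; assume that $2K$ divides $n$ and $m$. Let $\hat F_k(y\mid x)\in[0,1]$ be fitted by any algorithm to the data outside fold $k$. Let $\mathcal T_k$ consist of the responses outside fold $k$ and the first $n$ rationals in a fixed enumeration. For a radius $R\ge1$, define
$$\mathcal C_k=\Big\{\sum_{q\in\mathcal T_k}\beta_q\hat F_k(q\mid\cdot):\ \sum_q|\beta_q|\le R\Big\}.$$

For a block $l$ of fold $k$, call the labelled data in the other block of that fold its *calibration sample*. Let $\tilde F_l(y\mid\cdot)$ minimize, over $f\in\mathcal C_k$, the variance of $1_y(Y_i)-f(X_i)$ in the calibration sample. Break ties by the smallest Euclidean norm of $\beta$. With $l(i)$ the block containing $i$, set
$$\hat F_{\rm proj}(y)=\frac1{n+m}\sum_{i=1}^{n+m}\tilde F_{l(i)}(y\mid X_i)+\frac1n\sum_{i=1}^n\{1_y(Y_i)-\tilde F_{l(i)}(y\mid X_i)\}.$$
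This estimator is unbiased. It uses the same $K$ fits as $\hat F_{\rm basd}$, followed by at most $n$ convex quadratic programs. Write $Z_n=n^{1/2}(\hat F_{\rm proj}-F)$.

### 2.2. *Theoretical analysis*

For a nonrandom $F_0(y\mid x)\in[0,1]$, let $\bar\sigma^2$ be the largest variance of $\mathbb F_{\gamma_n}(F_0)$, as in Wen et al. (2025). Let
$$d_n=\max_kd_{n,k},\qquad d_{n,k}=\sup_y\mathrm{sd}_X\{\hat F_k(y\mid X)-F_0(y\mid X)\},$$
so that $d_n\le\varrho_n$. When $F_0$ is the true conditional distribution function, write $\rho_n^2=E(d_n^2)$.

*Assumption* 1. The function $F_0(\cdot\mid x)$ is right-continuous, and $d_n=o_p(1)$.

*Assumption* 2. For some $\alpha\in[1/2,1]$, $L<\infty$ and $\kappa>0$, all intervals $I$ and all square-integrable $f$,
$$\mathrm{sd}\{\mathrm{pr}(Y\in I\mid X)\}\le L\,\mathrm{pr}(Y\in I)^\alpha,\qquad \gamma_n\mathrm{var}[E\{f(Y)\mid X\}]\le(1-\kappa^2)\mathrm{var}\{f(Y)\}.$$

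Assumption 2 does not involve the learner and is used only for the fast rate. Its first part always holds with $\alpha=1/2$ and $L=1$. Its second part holds if either $\gamma_n$ or the maximal correlation of $X$ and $Y$ is bounded away from one.

**Theorem 1.** (i) *For every distribution, learner, $F_0$ and $\delta\ge1$, with $s_n=\min(1,\bar\sigma+d_n)$,*
$$\mathrm{pr}\Big[\|Z_n\|_\infty>Cs_n\{\delta+\log^{1/2}(e/s_n)\}+Cn^{-1/2}(\delta^2+\log^4n)\Big]\le C\exp(-\delta^2),\tag{2}$$
*where $C$ depends only on $K$ and $R$.*

(ii) *Fix the distribution and $K$, suppose Assumption 1, and let $n,m\to\infty$ with $\gamma_n\to\gamma\in[0,1]$. Either fix $R=R_\infty$, or let $R\to R_\infty=\infty$ with $R\le\log n$ and $Rd_n=o_p(1)$. Let $\mathcal C_0$ be the $L_2$ closure of the finite sums $c+\sum_q\beta_qF_0(q\mid\cdot)$ with $c\in\mathbb R$ and $\sum_q|\beta_q|\le R_\infty$. Let $g_y$ be the projection of $F(y\mid\cdot)$ onto $\mathcal C_0$. Then*
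$$Z_n\rightsquigarrow\mathbb F_\gamma(g)\quad\text{in }\ell^\infty(\mathbb R).\tag{3}$$

(iii) *Suppose that each $\hat F_k(\cdot\mid x)$ is nondecreasing, and put $r_n=\max\{\rho_n,(n^{-1}\log n)^{1/3}\}$. Under Assumption 2,*
$$\zeta(Z_n,\mathbb F_n^*)\le C\{\gamma_nr_n^{2-1/(2\alpha)}+n^{-1/2}\log^{5/2}n\},\tag{4}$$
*where $C$ depends only on $K,R,L$ and $\kappa$. Without Assumption 2, (4) holds with first term $r_n\log^{1/2}(e/r_n)$ and $C$ depending only on $K$ and $R$.*

No part needs an entropy condition. Bound (2) replaces $\varrho_n^{(2-\eta)/4}$ by $d_n$ and has no upper limit on $\delta$. With constants free of the distribution, the factor $\log^{1/2}(e/s_n)$ is needed: if $Y$ is uniform, $X=\lceil JY\rceil$ and $\gamma=1$, the efficient process consists of $J$ independent bridges scaled by $J^{-1/2}$.

Bounds (2) and (4) are uniform over distributions and do not involve the dimension of $X$. For $\alpha=1$, (4) gives
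$$\big|\,n^{1/2}E\|\hat F_{\rm proj}-F\|_\infty-E\|\mathbb F_n^*\|_\infty\big|\le C(\gamma_n\rho_n^{3/2}+n^{-1/2}\log^{5/2}n).\tag{5}$$
A learning error of order $n^{-1/3}$ therefore suffices for a nearly parametric remainder. The first term of (5) cannot be improved.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For all $n\ge2$, $m\ge0$, $\rho\in(0,1]$ and every estimator $\check F$, there is a distribution with $X$ uniform on $[0,1]$ such that Assumption 2 holds with $\alpha=L=1$ and $\kappa^2=1/2$, every learner that ignores $x$ has $\rho_n\le\rho$, and*
$$n^{1/2}E\|\check F-F\|_\infty-E\|\mathbb F_n^*\|_\infty\ge c\gamma_n\rho^{3/2}-Cn^{-1/2}\log n.$$

Over this class, the minimax excess risk given a learner of accuracy $\rho$ is thus of exact order $\gamma_n\rho^{3/2}$ whenever this quantity dominates $n^{-1/2}\log^{5/2}n$.

*Remark* 1 (*Monotonicity*). Replacing $\hat F_k(\cdot\mid x)$ by its running supremum does not increase $\sup_y|\hat F_k(y\mid x)-F(y\mid x)|$. After this step, part (iii) applies to any learner, with $\rho_n^2\le E(\varrho_n^2)$.

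*Remark* 2 (*Scope*). The rate (4) concerns expected band losses, and we do not claim it for coverage probabilities. Optimality is proved for $\alpha=1$.

We next compare the limit in (3) with its competitors. Wen et al. (2025, Proposition 1) establish a gain over $\hat F_{\rm ecdf}$ when $F_0(y\mid X)=\mathrm{pr}\{Y\le y\mid h(X)\}$. In that case $g=F_0$, so the two semi-supervised limits coincide. The following result covers every $F_0$.

**Proposition 1.** *In Theorem 1(ii), each variance of $\mathbb F_\gamma(g)$ is at most the corresponding variances of $\mathbb F_\gamma(0)$ and $\mathbb F_\gamma(F_0)$. Moreover, $E\Lambda\{\mathbb F_\gamma(g)\}\le E\Lambda\{\mathbb F_\gamma(0)\}$ for every band loss. If $R_\infty=\infty$, then, in the positive-semidefinite order,*
$$\mathrm{cov}\{\mathbb F_\gamma(g)\}\preceq\mathrm{cov}\{\mathbb F_\gamma(0)\},\qquad\mathrm{cov}\{\mathbb F_\gamma(g)\}\preceq\mathrm{cov}\{\mathbb F_\gamma(F_0)\}.$$

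### 2.3. *Parameter inference from the projected estimator*

The functional delta method transfers Proposition 1 to all smooth parameters at once.

**Corollary 1.** *Let a real functional $\theta$, defined at the estimators, be Hadamard differentiable at $F$ with continuous linear derivative $\theta_F'$. Under Theorem 1(ii),*
$$n^{1/2}\{\theta(\hat F_{\rm proj})-\theta(F)\}\rightsquigarrow\theta_F'\{\mathbb F_\gamma(g)\}.$$
*If $R_\infty=\infty$, the limiting variance is at most that of $\theta(\hat F_{\rm ecdf})$. Under the assumptions of Wen et al. (2025), it is also at most that of $\theta(\hat F_{\rm basd})$.*

## 3. Examples

*Example* 1 (*Assumption 2*). If the conditional law of $Y$ has a density in $[c,1/c]$ relative to its marginal law, we may take $\alpha=1$, $L=1/c$ and $\kappa^2=c$. This covers location models with a bounded signal and logistic, Laplace or Student errors. In a jointly Gaussian model with squared multiple correlation $\tau<1$, hypercontractivity gives $\alpha=1/(1+\tau)$ and $L=1$, and we may take $\kappa^2=1-\tau$. The exponent in (4) is then $(3-\tau)/2$.

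*Example* 2 (*A shifted learner*). Let $Y=X$ be standard normal, $F_0(y\mid x)=1(x\le y+1)$ and $\gamma=1$. At $y=-1$, the limiting variances for $\hat F_{\rm ecdf}$ and $\hat F_{\rm basd}$ are about 0.13 and 0.22. Since $F(y\mid\cdot)\in\mathcal C_0$, the limit (3) is identically zero, even with $R=1$.

*Example* 3 (*The projection is needed for* (4)). Let $Y$ be uniform on $[0,1]$ and independent of $X\sim\mathrm{Ber}(1/2)$, and let $\gamma=1$. Take $\hat F_k(y\mid x)=(1-\rho)F(y)+\rho x1(y\ge1/2)$, so that $\rho_n=\rho/2$. The limit for $\hat F_{\rm basd}$ is the efficient bridge plus an independent $N(0,\rho^2/4)$ jump at $1/2$. For the loss $\max\{0,z(1/2-v),z(1/2)\}$ with $v\downarrow0$, the excess is at least $\rho/\{4(2\pi)^{1/2}\}$, which is linear in $\rho$.

## Supplementary material

### S1. *Notation and Gaussian approximation*

Enlarge the probability space so that $Y_i=F^{-1}(U_i)$ with $U_i$ uniform, including for the unobserved responses. Put $1_t=1(U\le t)$ and $\mu_t=\mathrm{pr}(U\le t\mid X)$. We index processes by $t=F(y)$, in the set $\mathcal R=F(\mathbb R)\cup\{0,1\}$. For a given block, let $f_t$ be the fit obtained from the indicators $1_t$, so that $f_{F(y)}=\tilde F_l(y\mid\cdot)$ and $f_0=f_1=0$.

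Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for covariance and standard deviation, with a subscript $c$ for their calibration-sample versions. Let $E_l$ be expectation given the data outside block $l$, and let $B$ be a Brownian bridge.

Put $w_i=-\gamma_nn^{-1/2}$ for $i\le n$ and $w_i=(1-\gamma_n)n^{-1/2}$ otherwise. Within each block, $\sum w_i=0$ and $\sum w_i^2=\gamma_n/(2K)$. Then $Z_n=Z^*+\sum_lD_l$ and $Z^*=\sum_lZ_l^*$, where
$$Z_l^*(t)=n^{-1/2}\sum_{i\in l,\,i\le n}\{1(U_i\le t)-t\}+\sum_{i\in l}w_i\mu_t(X_i),\qquad D_l(t)=\sum_{i\in l}w_i(f_t-\mu_t)(X_i).$$
The process $Z_l^*$ has covariance $\mathrm{cov}(\mathbb F_n^*)/(2K)$. Under $E_l$ it is uncorrelated with $D_l$, because $1_t-\mu_t$ is orthogonal to every function of $X$.

We use Dudley's entropy bound and the following two results.

* *Sudakov–Fernique inequality* (Vitale, 2000). Of two Gaussian vectors with equal mean vectors, the one whose increment variances are all larger has the larger expected maximum.
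* *Rectangle approximation* (Chernozhukov et al., 2026). Take $N$ independent and identically distributed centred vectors in $\mathbb R^p$, with each coordinate bounded by twice its positive standard deviation. The probabilities of any rectangle under their sum and under its Gaussian counterpart differ by at most $CN^{-1/2}\log^{3/2}(2Np)$, whatever the correlations.

**Lemma 1.** *Let $S$ be a sum of $N$ independent and identically distributed centred vectors in $[-b,b]^p$, and let $G$ be its Gaussian counterpart. For all $a\in\mathbb R^p$,*
$$|E\max_j(a_j+S_j)-E\max_j(a_j+G_j)|\le Cb\log^2(2Np).$$

*Proof.* Take $b=1$ and $\max_ja_j=0$. Add an independent random sign to each summand, common to all its coordinates. Neither expected maximum changes, and the rectangle approximation now applies. Both maxima exceed $v$ in absolute value with probability at most $2p\exp\{-v^2/(8N)\}$. Integrate the difference of their distribution functions, using the rectangle approximation for $|v|\le C\{N\log(2Np)\}^{1/2}$ and the tail bound elsewhere. ∎

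Let $z=c_1Z_l^*+c_2D_l$ with $|c_1|,|c_2|\le2K$. Partition $\mathcal R$ into $O(n)$ cells on which $\lceil nt\rceil$ and $f_t$ are constant. Let $\pi$ map each cell to a representative, and let $T$ consist of the representatives, 0 and 1.

Within a cell, $1_t$ and $\mu_t$ vary by at most $1(U\in I_j)$ and $\mathrm{pr}(U\in I_j\mid X)$, where $I_j=((j-1)/n,j/n]$. The sums $\sum_{i\le n}1(U_i\in I_j)$ and $n^{1/2}\sum_i|w_i|1(U_i\in I_j)$ have terms in $[0,1]$ and means at most 2. Their maxima over $j$ therefore have expectation $O(\log n)$. Conditional Jensen's inequality gives the same bound for the terms in $\mu_t$, so $E_l\|z-z\circ\pi\|_\infty\le Cn^{-1/2}\log n$.

Now apply Lemma 1 in turn to the labelled and unlabelled sums. The latter has $b\le Cn^{1/2}/(n+m)$, so its error is uniform in $m$. For every band loss we obtain
$$|E_l\Lambda(z)-E_l\Lambda(z^G\circ\pi)|\le Cn^{-1/2}\log^2n,\tag{S1}$$
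where $z^G$ is the Gaussian counterpart of $z$ on $T$. Here $\Lambda(\cdot\circ\pi)$ is a band loss on $T$.

The increments of $\mathbb F_n^*$ have variance at most $|s-t|$, so the same argument and Dudley's bound give
$$\zeta(Z^*,\mathbb F_n^*)\le Cn^{-1/2}\log^2n.\tag{S2}$$

Finally, suppose that $z$ has conditional variances at most $C(\sigma^2+\epsilon^2)$ and increment variances at most $C(|s-t|+\epsilon^2)$, where $\sigma\le1$ and $\epsilon\ge n^{-1/2}\log^2n$. The covering number of $T$ at radius $v$ is $O(1+v^{-2})$ when $v$ exceeds a multiple of $\epsilon$, and is always $O(n)$. By (S1) and Dudley's bound,
$$E_l\|z\|_\infty\le C\{\sigma\log^{1/2}(e/\sigma)+\epsilon\log^{1/2}n\}.\tag{S3}$$

### S2. *Regularity of the projected fits*

Fix a block of fold $k$ and let $\Phi=\{0\}\cup\{\hat F_k(q\mid\cdot):q\in\mathcal T_k\}$. For $\delta\ge1$, put $\lambda=\delta^2+\log n$ and $\epsilon^2=(\delta^2+\log^4n)/n$.

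**Lemma 2.** *With probability at least $1-C\exp(-\delta^2)$, for all $s,t\in[0,1]$ and $\phi\in\Phi$,*
$$\|1_t-f_t\|^2\le C(\|1_t-\phi\|^2+\epsilon^2),\tag{S4}$$
$$\|f_t-f_s\|^2\le C\{\|\mu_t-\mu_s\|^2+(\lambda|t-s|/n)^{1/2}+\epsilon^2\}\le C'(|t-s|+\epsilon^2).\tag{S5}$$
*If the learner is monotone, then also*
$$\|\mu_t-f_t\|^2\le C(\|\mu_t-\phi\|^2+\lambda^{1/2}n^{-2/3}+\epsilon^2).\tag{S6}$$

*Proof.* Condition on the data outside fold $k$, and let $M=\lceil n^2\exp(\delta^2)\rceil$. Except with probability $\exp(-\delta^2)$, no cell of the grid $\{j/M\}$ contains two calibration values $U_i$. Every $t$ then has the same indicators, and hence the same fit, as an adjacent grid point. Moving to that point changes $1_t$ and $\mu_t$ by at most $M^{-1/2}$ in norm. It thus suffices to treat grid points.

Bernstein's inequality and a union bound give, with the required probability,
$$\|u\|_c^2\le2\|u\|^2+C\lambda/n\qquad(u=1_t-\phi\ \text{ or }\ u=\mu_t-\phi),\tag{S7}$$
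$$|\langle1_t-1_s,\phi\rangle_c-\langle1_t-1_s,\phi\rangle|\le C\{(\lambda|t-s|/n)^{1/2}+\lambda/n\}.\tag{S8}$$

Theorem 1 of Srebro et al. (2010), for squared loss, implies the following. If a class is bounded by $b$ and has worst-case Rademacher complexity $\mathfrak R$ at sample size $N$, then with probability at least $1-\exp(-\delta^2)$ all its members satisfy
$$Pu^2\le2P_Nu^2+C(\mathfrak R^2\log^3N+b^2\delta^2/N).$$
Combinations of $1$, the $1_t$ and the members of $\Phi$ with bounded $\ell_1$ norm of coefficients have $\mathfrak R^2\le Cn^{-1}\log n$, by the finite-class maximal inequality. Applying the result to empirically centred functions gives
$$\|u\|^2\le2\|u\|_c^2+C\epsilon^2\qquad(u\in\mathcal C_k-\mathcal C_k\ \text{ or }\ u\in1_t-\mathcal C_k).\tag{S9}$$
Since $\|1_t-f_t\|_c\le\|1_t-\phi\|_c$, (S7) and (S9) prove (S4).

By convexity, $\langle1_t-f_t,f-f_t\rangle_c\le0$ for all $f\in\mathcal C_k$. Add these inequalities at $t$ and $s$, and use (S8). For $u=f_t-f_s$, this gives
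$$\|u\|_c^2\le\langle1_t-1_s,u\rangle_c\le\|\mu_t-\mu_s\|\,\|u\|+C\{(\lambda|t-s|/n)^{1/2}+\lambda/n\}.$$
Together with (S9) and $\|\mu_t-\mu_s\|^2\le|t-s|$, this proves (S5).

For (S6) we use a projection device of Dalalyan et al. (2017). Let $J=\lceil n^{1/3}\rceil$, and group the members of $\Phi$ by the value of $\lceil J\bar\phi\rceil$, where $\bar\phi$ is the calibration mean. These functions are pointwise ordered and take values in $[0,1]$, so two members of one group satisfy $\|\phi-\phi'\|_c^2\le1/J$. Let $\Pi$ be the empirical orthogonal projection onto the span of one member from each group. Its rank is at most $J+1$, and $\|\phi-\Pi\phi\|_c^2\le1/J$.

Given the covariates, the errors $e_t=1_t-\mu_t$ are independent across observations, centred and bounded. Hoeffding's inequality, with a $1/2$-net of the unit sphere in the range of $\Pi$, gives with the required probability
$$\|\Pi e_t\|_c^2\le C(J+\lambda)/n,\qquad|\langle e_t,\phi-\Pi\phi\rangle_c|\le C\{\lambda/(nJ)\}^{1/2}$$
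for all grid points $t$ and all $\phi$. For $u=f_t-\phi$, therefore,
$$\|u\|_c^2\le\langle1_t-\phi,u\rangle_c\le(\|\mu_t-\phi\|_c+\|\Pi e_t\|_c)\|u\|_c+C\{\lambda/(nJ)\}^{1/2}.$$
Solving this inequality and applying (S7) and (S9) proves (S6). ∎

Except with probability $\exp(-\delta^2)$, the spacings of the labelled $U_i$ outside fold $k$ are at most $C\lambda/n$. For any $y$, the largest such response $q\le y$ then satisfies $F(y)-F(q)\le C\lambda/n$; if there is none, $F(y)\le C\lambda/n$. Take $\phi=\hat F_k(q\mid\cdot)$ or $\phi=0$ accordingly. For $t\in\mathcal R$, (S4) gives
$$\gamma_n^{1/2}\|1_t-f_t\|\le C(\bar\sigma+d_{n,k}+\epsilon).\tag{S10}$$
For a monotone learner, with $F_0$ the truth and $\delta^2=2\log n$, (S6) gives
$$\|\mu_t-f_t\|^2\le C(d_{n,k}^2+r_n^2).\tag{S11}$$
The event on which these bounds hold depends only on data outside the block.

### S3. *A Gaussian comparison*

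**Lemma 3.** *Let $T\subset[0,1]$ be finite and contain 0 and 1. Let $G$ and $V$ be independent centred Gaussian vectors on $T$ that vanish at 0 and 1. Suppose that $\mathrm{cov}(G)\succeq\kappa^2\mathrm{cov}(B)$ and $\mathrm{var}\{V(s)-V(t)\}\le\omega(|s-t|)$, where*
$$\omega(v)=\epsilon^2+\sum_j\theta_j^2\min(h_j,v)$$
*is a finite sum with $h_j\in(0,1]$. For every band loss and a universal constant $C$,*
$$E\Lambda(G+V)-E\Lambda(G)\le C\kappa^{-1}\sum_j\theta_j^2h_j^{1/2}+C\epsilon\log^{1/2}(2|T|).$$

*Proof.* Since the vectors vanish at 0, it suffices to consider finite maxima
$$\Lambda(z)=\max_{(t,\sigma)\in S}\{a(t,\sigma)+\sigma z(t)\},\qquad S\subset[0,1]\times\{-1,1\}.$$
Call $E\Lambda(B+O)-E\Lambda(B)$ the *gain* of a process $O$ independent of $B$. The offsets $a$ are arbitrary. By conditioning, the supremum of the gain over $\Lambda$ is therefore subadditive over independent summands.

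*Step* 1: *a comparison process.* With independent standard normal $\xi_j$ and $e_j(t)=2^{1/2}\sin(\pi jt)$, let
$$O_h=\sum_{j\ge1}(\pi^2j^2+h^{-2})^{-1/2}\xi_je_j.$$
The bridge has the same form of expansion, with coefficients $(\pi j)^{-1}$. The variances of $O_h$ are at most $h$, and its increment variances are at most $|s-t|$. Let $\Gamma(h)$ be the supremum of its gain.

Put $\bar t=\min(t,1-t)$, $v_+=\max(\bar s,\bar t)$ and $v_-=\min(|s-t|,v_+)$. We claim that
$$\mathrm{var}\{O_h(s)\pm O_h(t)\}\ge\min(h,v_\pm)/3.\tag{S12}$$
Suppose that $\bar s\ge\bar t$ and $w=\min(h,v_\pm)>0$. Let $u$ be the tent of height 1 and half-width $w$ centred at $s$. Then $u(0)=u(1)=0$, $u(s)\pm u(t)\ge1$ and $\int(u'^2+h^{-2}u^2)\le3/w$. The Cauchy–Schwarz inequality applied to the sine series of $u$ proves (S12).

*Step* 2: *the gain of $\theta O_h$ is at most $2\theta^2\Gamma(h)$.* The expected loss of a Gaussian series is convex in its coefficients and nondecreasing in their absolute values. For $\theta\ge1$, subadditivity therefore gives the bound $\lceil\theta^2\rceil\Gamma(h)$.

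For $\theta\le1$, the process $B+\theta O_h$ has in law the coefficients $(\pi j)^{-1}(1+\theta^2b_j)^{1/2}$, where $b_j\in[0,1]$ does not depend on $\theta$. Moreover,
$$(1+\theta^2b_j)^{1/2}\le1+\theta^2b_j/2\le1-\theta^2+\theta^2(1+2b_j)^{1/2}.$$
The gain is thus at most $\theta^2$ times that of $2^{1/2}O_h$, and hence at most $2\theta^2\Gamma(h)$.

*Step* 3: $\Gamma(h)\le Ch^{1/2}$. Fix $A\ge2$ and put $H=Ah$. By Dudley's bound, the expected supremum of $|O_h|$ over an interval of length $H$ is at most $C(h\log A)^{1/2}$. In particular, $\Gamma(h)\le C(h\log A)^{1/2}$ if $H>1/2$.

Otherwise split $S$ into five classes. The first contains the indices with $\bar t<H$. The remaining indices are divided by the sign $\sigma$ and the parity of $i$, where $t\in I_i=[iH,(i+1)H)$. Let $\Lambda_r$ be the maximum over a nonempty class $r$.

The difference $\Lambda_r(B+O_h)-\Lambda_r(B)$ is at least $-|O_h(t_r)|$, where $t_r$ attains $\Lambda_r(B)$. Its positive part therefore has expectation at most $h^{1/2}$ plus the gain for $\Lambda_r$. Hence the gain for $\Lambda$ is at most $5h^{1/2}$ plus the sum of the class gains. The first class has gain at most $C(h\log A)^{1/2}$.

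For any other class, replace $O_h$ on each $I_i$ by an independent copy plus $2h^{1/2}\eta_i$, with $\eta_i$ independent standard normal. No increment variance decreases, so by Sudakov–Fernique the gain does not decrease. Given $B$, the maxima over the different $I_i$ are now independent. The mean of each exceeds the corresponding unperturbed maximum by at most $C(h\log A)^{1/2}$. Each is also a $(5h)^{1/2}$-Lipschitz function of standard normal variables.

A centred $b$-Lipschitz function of such variables is dominated in convex order by $N(0,\pi^2b^2/4)$ (Pisier, 1986, Theorem 2.2). The class gain is therefore at most $C(h\log A)^{1/2}$ plus the gain of the process equal to $4h^{1/2}\eta_i$ on $I_i$. This process has increment variance zero within intervals and $32h$ between them.

Points of the class in different intervals satisfy $v_-\ge H$. By (S12), the increment variances of $(96/A)^{1/2}O_H$ are at least as large. Sudakov–Fernique and Step 2 now give
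$$\Gamma(h)\le C(h\log A)^{1/2}+768A^{-1}\Gamma(Ah).$$
With $A=1536^2$, this reads $h^{-1/2}\Gamma(h)\le C+\tfrac12(Ah)^{-1/2}\Gamma(Ah)$. Iteration proves the claim.

*Step* 4: *conclusion.* Since $V(0)=V(1)=0$, we have $\mathrm{var}\{V(s)\pm V(t)\}\le4\omega(v_\pm)$. By (S12) and Sudakov–Fernique, conditionally on $G$, we may replace $V$ by
$$2\epsilon\eta+12^{1/2}\sum_j\theta_jO_{h_j},$$
where all terms are independent and $\eta$ is a standard normal vector on $T$. Removing $2\epsilon\eta$ costs at most $C\epsilon\log^{1/2}(2|T|)$. Write $G=\kappa B+G'$ in law, with $G'$ independent of $B$, and absorb $G'$ into the offsets. Rescaling by $\kappa$, subadditivity and Steps 2–3 complete the proof. ∎

### S4. *Proofs of Theorem 1 and Proposition 1*

*Part* (i). Work on the event of §S2 for block $l$, and put $z=Z_l^*+D_l$. Its conditional covariance is (1) with $g=f$ and $\gamma=\gamma_n$, divided by $2K$. By (S5) and (S10), (S3) applies with $\sigma=\min(1,\bar\sigma+d_{n,k})\le s_n$.

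The summands are independent under $E_l$ and bounded by $Cn^{-1/2}$. Talagrand's inequality (Klein & Rio, 2005) gives, with conditional probability at least $1-\exp(-\delta^2)$,
$$\|z\|_\infty\le C\{E_l\|z\|_\infty+(\sigma+\epsilon)\delta+n^{-1/2}\delta^2\}.$$
Since $\epsilon(\delta+\log^{1/2}n)\le2n^{-1/2}(\delta^2+\log^4n)$, summing over blocks proves (2).

*Part* (ii). By the Hoeffding and Vapnik–Chervonenkis inequalities, all calibration covariances among the $1_t$ and the members of $\Phi$ are uniformly within $O_p\{(n^{-1}\log n)^{1/2}\}$ of their population values. By bilinearity,
$$\big|\|u\|_c^2-\|u\|^2\big|\le\nu_n=O_p\{R^2(n^{-1}\log n)^{1/2}\}$$
for all $u$ of the forms $1_t-f$, $f-f'$ and $1_t-1_s$ with $f,f'\in\mathcal C_k$. Here $\nu_n\log n=o_p(1)$.

Fix $y$ and put $t=F(y)$. By right-continuity, $g_y$ can be approximated, modulo constants, by finite combinations of $F_0(q\mid\cdot)$ with rational $q$. Their fitted versions eventually belong to $\mathcal C_k$. Hence $\|1_t-f_t\|\le\|1_t-g_y\|+o_p(1)$.

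Conversely, $f_t$ is within $Rd_n=o_p(1)$ of some $f'\in\mathcal C_0$, and the projection inequality gives
$$\|f'-g_y\|^2\le\|1_t-f'\|^2-\|1_t-g_y\|^2.$$
Thus $\|f_t-g_y\|=o_p(1)$. Conditional Chebyshev's inequality allows us to replace $f_t$ by $g_y$ in each block. The central limit theorem then gives finite-dimensional convergence with covariance (1).

For tightness, empirical nonexpansiveness gives $\|f_t-f_s\|^2\le|t-s|+2\nu_n$. There are at most $(n+1)^2$ distinct differences $f_t-f_s$. For $v\le1$, Lemma 1 and Dudley's bound give
$$E_l\sup_{|t-s|\le v}\Big|\sum_{i\in l}w_i(f_t-f_s)(X_i)\Big|\le C\big[\{v\log(e/v)\}^{1/2}+(\nu_n\log n)^{1/2}+Rn^{-1/2}\log^2n\big],$$
with $C$ free of $R$. The remaining part of $Z_n$ is the ordinary empirical process. Asymptotic equicontinuity follows, proving (3).

*Part* (iii). Take $F_0$ to be the truth, $\delta^2=2\log n$ and $h=r_n^{1/\alpha}$. Put $u_t=f_t-\mu_t$. On the event of §S2, combine (S5), (S11) and Assumption 2. For $s,t\in\mathcal R$ and $v=|s-t|$,
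$$\|u_t-u_s\|^2\le C\big\{\min(d_{n,k}^2+r_n^2,\ v^{2\alpha})+(n^{-1}v\log n)^{1/2}+\epsilon^2\big\}.$$
Since $2\alpha\ge1$ and $h^{2\alpha}=r_n^2$, the minimum is at most $h^{-1}(d_{n,k}^2+r_n^2)\min(h,v)$. Also,
$$v^{1/2}\le n^{-1/2}+2^{1/2}\sum_{j=0}^{\lceil\log_2n\rceil}2^{j/2}\min(2^{-j},v).$$

Condition on the data outside block $l$ and absorb $Z^*-Z_l^*$ into the band. Apply (S1) to $Z_l^*\pm2KD_l$ and to $Z_l^*$. The Gaussian counterparts $G$ of $Z_l^*$ and $V$ of $2KD_l$ are uncorrelated, hence independent. Assumption 2 gives $\mathrm{cov}(G)\succeq\kappa^2\mathrm{cov}(B)/(2K)$, and $V$ has increment variances $2K\gamma_n\|u_t-u_s\|^2$. Lemma 3 yields
$$E_l\Lambda(Z^*\pm2KD_l)-E_l\Lambda(Z^*)\le C\{\gamma_n(d_{n,k}^2+r_n^2)h^{-1/2}+n^{-1/2}\log^{5/2}n\}.$$

The exceptional event has probability $O(n^{-2})$, and $\|D_l\|_\infty\le Cn^{1/2}$ always. After taking expectations, the bound is therefore of the order in (4). With $D=\sum_lD_l$, convexity gives
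$$\Lambda(Z^*\pm D)\le\frac1{2K}\sum_l\Lambda(Z^*\pm2KD_l),\qquad\Lambda(Z^*+D)\ge2\Lambda(Z^*)-\Lambda(Z^*-D).$$
These inequalities bound $E\Lambda(Z_n)-E\Lambda(Z^*)$ on both sides, without any independence between blocks. Adding (S2) proves (4).

Without Assumption 2, use $|\Lambda(Z_n)-\Lambda(Z^*)|\le\sum_l\|D_l\|_\infty$. By (S5) and (S11), (S3) applies to $D_l$ with $\sigma=\max(d_{n,k},r_n)$. The claim follows from $E\{\sigma\log^{1/2}(e/\sigma)\}\le2r_n\log^{1/2}(e/r_n)$ and (S2). ∎

*Proof of Proposition* 1. Let $\Pi$ be the projection onto $\mathcal C_0$, so that $g_y=\Pi1_y$. The variance comparisons hold because $0$ and $F_0(y\mid\cdot)$ belong to $\mathcal C_0$.

Since $\mathcal C_0$ is convex and symmetric, the map $I-\Pi$ is nonexpansive and odd. Thus
$$\|(1_y-g_y)\pm(1_{y'}-g_{y'})\|\le\|1_y\pm1_{y'}\|.$$
Sudakov–Fernique on finite grids, with continuity in $F(y)$, gives the comparison of band losses.

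If $R_\infty=\infty$, then $\Pi$ is linear. The variance comparisons then apply to every finite linear combination of indicators, which is the last claim. ∎

### S5. *Proof of Theorem 2*

*Step* 1: *independent covariates.* We reduce to order-invariant estimators by a Ramsey argument of the kind used by Moran et al. (1985); see also Yu & Phadia (1992) for the supervised minimax problem. Clip $\check F$ to $[0,1]$. For integers $y_1<\cdots<y_n$, let $\bar F$ be its expectation when the responses are these integers in random order and all covariates are independent uniforms.

Colour $\{y_1,\ldots,y_n\}$ by the vector $(\lfloor n\bar F(y_i)\rfloor)_{i\le n}$. Ramsey's theorem provides integers $a_1<\cdots<a_M$, with $M=n^3$, and constants $c_i$ such that $|\bar F(y_i)-c_i|\le1/n$ for every $n$-subset of these integers.

Put $Y=a_{\lceil MU\rceil}$. Ties have probability at most $1/n$. When $X$ and $Y$ are independent, Jensen's inequality therefore gives
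$$E\|\check F-F\|_\infty\ge E\max_i|U_{(i)}-c_i|-3/n.$$
The uniform quantile process can be coupled with $B$ with expected uniform error $O(n^{-1/2}\log n)$ (Csörgő & Révész, 1978). By symmetry and convexity, a nonrandom shift cannot decrease $E\max_i|B(i/n)|$. Hence
$$n^{1/2}E\|\check F-F\|_\infty\ge E\|B\|_\infty-Cn^{-1/2}\log n.\tag{S13}$$

*Step* 2: *hidden dependence.* Let $J=\lceil2/\rho\rceil$ and $h=1/J$, so that $\rho/3\le h\le\rho/2$. Let $\chi_j$ equal 1 on the first half of $((j-1)h,jh]$, $-1$ on its second half and 0 elsewhere. Put $\Delta_j(t)=\int_0^t\chi_j$.

Divide the covariate space into $2^JQ$ equal intervals, and assign each vector in $\{-1,1\}^J$ to exactly $Q$ of them. This defines $s(x)$. Give $U$ the conditional density $1+\sum_js_j(X)\chi_j$.

Then $U$ is uniform and $\mu_t=t+\sum_js_j(X)\Delta_j(t)$. A learner that ignores $x$ has error at most $h/2$, and the first part of Assumption 2 holds with $\alpha=L=1$. Bessel's inequality gives $\mathrm{var}[E\{f(U)\mid X\}]\le h\,\mathrm{var}\{f(U)\}$, which proves the second part.

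Average over a uniformly random assignment. As $Q\to\infty$, the labelled covariates fall in distinct intervals with probability tending to one, and their sign vectors become independent and uniform. The law of the data therefore converges in total variation to that of Step 1. The loss is bounded, so some assignment satisfies (S13) with a larger $C$.

*Step* 3: *the efficiency bound.* Let $H=h^{-1}\sum_j\Delta_j\int\chi_j\,\mathrm dB$ and $W=B-H$. These processes are independent, and $\mathrm{cov}(\mu)=h\,\mathrm{cov}(H)$. Thus $\mathbb F_n^*$ is in law a restriction of $W+(1-\gamma_nh)^{1/2}H$. Convexity of $v\mapsto E\|W+vH\|_\infty$ gives
$$E\|B\|_\infty-E\|\mathbb F_n^*\|_\infty\ge\tfrac12\gamma_nh\,(E\|B\|_\infty-E\|W\|_\infty).\tag{S14}$$
It remains to bound the last difference below by $ch^{1/2}$.

Viewed cyclically from either extremum, a Brownian bridge is, up to sign, a Brownian excursion (Vervaat, 1979). The excursion has the law of the norm of a three-dimensional Brownian bridge. The oscillation of $B$ within distance $h$ of the maximizer of $|B|$ therefore has expectation $O(h^{1/2})$.

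At the points $jh$ we have $W=B$, and at each midpoint $W$ is the average of the two neighbouring values of $B$. Consequently,
$$S=\max_j\min\{|W(jh)|,\ |W(jh-h/2)|\}$$
satisfies $ES\ge E\|B\|_\infty-C_0h^{1/2}\ge E\|W\|_\infty-C_0h^{1/2}$. By Markov's inequality, $\|W\|_\infty-S\le2C_0h^{1/2}$ with probability at least 1/2.

Condition on $W$ in this event. Let $t_0$ maximize $|W|$, and let $t_1$ and $t_2$ be the endpoint and midpoint attaining $S$. Put $N_i=\mathrm{sign}\{W(t_i)\}H(t_i)$, with $\mathrm{sign}(0)=1$. Then $N_1=0$ and $\mathrm{sd}(N_2)=h^{1/2}/2$, so $\mathrm{sd}(N_i-N_0)\ge h^{1/2}/4$ for some $i\in\{1,2\}$. For that $i$,
$$\|B\|_\infty\ge\|W\|_\infty+N_0+(N_i-N_0-2C_0h^{1/2})_+.$$
The conditional expectation of $\|B\|_\infty-\|W\|_\infty$ is thus at least $ch^{1/2}$ on the event. Elsewhere it is nonnegative by Jensen's inequality. Combining this with (S13) and (S14) proves the theorem. ∎

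## References

Angelopoulos, A. N., Duchi, J. C. & Zrnic, T. (2026). PPI++: efficient prediction-powered inference. *Ann. Appl. Statist.* **20**, 2235–52.

Belloni, A., Chernozhukov, V., Fernández-Val, I. & Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* **85**, 233–98.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. *arXiv:* math/0510424.

Chernozhukov, V., Chetverikov, D., Kato, K. & Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv:* 2611.21474.

Csörgő, M. & Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6**, 882–94.

Dalalyan, A. S., Hebiri, M. & Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–81.

Henzi, A., Ziegel, J. F. & Gneiting, T. (2021). Isotonic distributional regression. *J. R. Statist. Soc.* B **83**, 963–93.

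Hirata, T., Byambadalai, U., Oka, T. & Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes. *arXiv:* 2611.35570.

Juditsky, A. & Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* **28**, 681–712.

Klein, T. & Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Prob.* **33**, 1060–77.

Moran, S., Snir, M. & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comp. Mach.* **32**, 938–49.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Berlin: Springer.

Srebro, N., Sridharan, K. & Tewari, A. (2010). Smoothness, low noise and fast rates. *Adv. Neural Info. Proces. Syst.* **23**.

van der Laan, L. & van der Laan, M. (2026). Calibeating prediction-powered inference. *arXiv:* 2604.21260.

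Vervaat, W. (1979). A relation between Brownian bridge and Brownian excursion. *Ann. Prob.* **7**, 143–9.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Am. Math. Soc.* **128**, 3043–6.

Wen, M., Jia, Y., Ren, H., Wang, Z. & Zou, C. (2025). Semi-supervised distribution learning. *Biometrika* **112**, asae056.

Wu, C. & Sitter, R. R. (2001). A model-calibration approach to using complete auxiliary information from survey data. *J. Am. Statist. Assoc.* **96**, 185–93.

Xu, Z., Witten, D. & Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. *arXiv:* 2502.17741.

Yu, Q. & Phadia, E. (1992). Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov–Smirnov loss. *Ann. Statist.* **20**, 2192–5.

Zhang, M., Zhang, J. & He, X. (2026). Beyond point predictions: distribution-informed prediction-powered inference. *arXiv:* 2609.32006.
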